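# Proper Learning of AA1 Networks and Monotone Circuits Is NP-Hard with an Exponential Size Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

AA1 builds a network that fulfills any consistent set of Boolean rules, propagating a don't-know value for the inputs that a rule leaves unspecified. This paper asks whether any efficient builder of such networks can also generalize. We reduce 3SAT in polynomial time to a sampler of rules. If the formula is satisfiable, a network of $s$ nodes fulfills every rule. Otherwise no network of $2^{s^\delta}$ nodes fulfills a random rule with probability $1/2+s^{-\delta}$, where $\delta>0$ is an absolute constant. The lower bound covers arbitrary continuous two-input nodes evaluated by interval arithmetic. The same gap holds for monotone circuits on ordinary examples. Hence distribution-free learning of monotone circuits by monotone circuits of any size takes superpolynomial time unless NP = RP, and more than $2^{s^\delta}$ time under the randomized Exponential Time Hypothesis. The previous bound under that hypothesis was quasi-polynomial.

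## List of Symbols

| Symbol | Meaning |
|---|---|
| $'$ (on an input variable) | negation |
| ? | don't-know value |
| $[m]$ | the set $\{1,\dots,m\}$ |
| $\tau\subseteq J$ | the map $J$ extends the partial map $\tau$ |
| $\log$ | logarithm to base 2 |

## 1. Introduction

A learner that grows its own network has two tasks. It must converge, by fitting its training instances, and it must generalize to instances it has not seen. Giraud-Carrier and Martinez [7] settled the first task for AA1. Their instances are rules that may leave inputs unspecified. Their networks consist of AND and OR nodes, which handle those inputs with a third value, ?. They attribute AA1's generalization to its preference for small networks, observe that it need not find the smallest, and suggest better heuristics for selecting nodes.

This paper determines how much any such heuristic can guarantee. A network that propagates ? behaves like a monotone circuit, a connection developed in [11]. The question is therefore whether small monotone circuits can be learned by larger ones.

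Under cryptographic assumptions, circuits are hard to learn whatever form the hypothesis takes [13]. There are barriers to basing that conclusion on NP-hardness [2]. Known NP-hardness results restrict the hypothesis, for instance to depth two [1, 15] or to a size only slightly above that of the target [9].

The closest work is by Cavalar, de Rezende, Gray and Santhanam [5]. They assume the randomized Exponential Time Hypothesis (rETH), which says that randomized algorithms for 3SAT on $N$ variables need time $2^{\Omega(N)}$. They show that learning monotone formulas of size $s$ by monotone circuits of size $s^{(\log s)^{1-\epsilon}}$ then takes time $s^{\Omega(\log s)}$. They also rule out efficient approximation, within a factor $K^{1-\epsilon}$, of the smallest monotone circuit consistent with $K$ examples. Their starting point is the theorem of Atserias and Müller [3] that polynomial and exponential resolution size are NP-hard to tell apart. They explain that this gap was not known to transfer to monotone circuits (see also [8]), and their own reduction takes subexponential time.

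We prove the polynomial-versus-exponential gap for monotone circuits, by a polynomial-time reduction that outputs a sampler of examples. Here exponential means $2^{s^{\Omega(1)}}$. Under rETH, two consequences follow.

- A distribution-free learner that outputs monotone circuits, or networks that propagate ?, needs exponential time to do noticeably better than chance.
- No polynomial-time algorithm always improves on storing $K$ instances by more than a polylogarithmic factor, even when a network of $(\log K)^{O(1)}$ nodes fulfills them.

Our targets are circuits, so the results of [5] for formula targets are not subsumed.

Several ingredients are borrowed. From [3] comes the idea of folding an exponentially large refutation into a small table, in which a satisfying assignment exposes a flaw. Hiding values behind pointers comes from lifting theorems [6, 17]. The lower bound uses Razborov's method of approximations [18], its extension to real gates [16], and spread families [14, 20]. Two-party pigeonhole problems were shown to be hard in [10]. The new step is to address the table by a hash function whose description is split between the positive and the negative examples, and to make the table carry out the hash computation itself. The approximators are adapted to this construction.

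Section 2 describes the networks and the reduction. Section 3 proves the results. Section 4 discusses their scope, and Section 5 gives a summary.

## 2. Networks and the Reduction

An *instance* is a conjunction of literals together with a positive or negative polarity. Two instances are

$$V_1V_3\to Z\quad(i)\qquad\qquad V_3'V_4'\to Z'\quad(ii)$$

A set of instances is *consistent* if every positive instance and every negative instance give opposite values to some variable.

A *network* is an acyclic arrangement of nodes with one top node. Each node computes a continuous real function of two arguments, which are variables or earlier nodes. On an instance, a specified variable carries $\{0\}$ or $\{1\}$, and an unspecified variable carries $[0,1]$. A node carries the image of the product of its argument intervals. The network *fulfills* a positive instance if the top interval lies above $1/2$, and a negative instance if it lies below $1/2$.

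An *AND/OR network* uses only min and max, with arguments optionally inverted by $x\mapsto1-x$. These are the networks of AA1, with $[0,1]$ playing the part of ?. A *monotone circuit* is an AND/OR network without inversions.

A *monotone real circuit* has Boolean inputs, and gates that compute arbitrary nondecreasing real functions of at most four arguments. It *accepts* when its output is at least 1, and *rejects* otherwise.

An *example* is a vector in $\{0,1\}^n$ labeled positive or negative. The instance of a positive example is the conjunction of its variables of value 1. The instance of a negative example is the conjunction of the negations of its variables of value 0. Thus the positive example 1010 gives (i), and the negative example 1100 gives (ii).

We now describe the reduction. Let $\varphi$ be a 3-CNF on $N$ variables, without repeated clauses. By adding unused variables, we may assume that $N$ is a power of two exceeding a suitable absolute constant. Put

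$$w=2N,\qquad t=N^3,\qquad M=N^8,\qquad q=N^9,\qquad \Sigma=\{0,\dots,q-1\}.$$

A positive and a negative example will jointly describe a hash table. The table claims to store every binary string of length at most $N$, and claims that no stored string satisfies $\varphi$. Separating the examples amounts to locating a flaw in the table. The table is too small, so a collision always exists, but collisions will be hard to find. A satisfying assignment leads directly to a flaw.

**Seeds.** Construct the field $\mathbb F$ of $2^{2N}$ elements, which takes polynomial time [21]. Encode strings $z$ of length at most $N$ injectively in $\mathbb F$, and do the same for pairs $(z,j)$ with $j\in\Sigma$.

A *left seed* $\alpha$ is a polynomial over $\mathbb F$ of degree less than $t$. A *right seed* $\beta$ is one of degree less than $q$. Let $A_\alpha(z)\in\Sigma$ be the first $\log q$ bits of $\alpha(z)$. Let $B_\beta(z,j)\in\{0,\dots,M-1\}$ be the first $\log M$ bits of $\beta(z,j)$. For uniform seeds, interpolation shows that any $t$ values of $A_\alpha$ are uniform and independent, and so are any $q$ values of $B_\beta$.

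An *address* is a pair $(d,v)$, with *layer* $0\le d\le N$ and *hole* $0\le v<M$. A nonempty string $z$ has address

$$h_{\alpha,\beta}(z)=\bigl(|z|,\;B_\beta(z,A_\alpha(z))\bigr).$$

The empty string has address $(0,0)$.

**Cells.** Each address $(d,v)$ owns a straight-line program over $\Sigma$, whose registers we call *cells*. The first $d$ are *content cells*. Each remaining cell is either a *seed cell*, which copies one bit of a seed, or a *gate cell*, which applies a fixed function to at most two earlier cells.

Given the seeds and a content $y\in\{0,1\}^d$, running the program gives each cell an *intended value*. The program consists of a *left* part, which includes the content cells and never uses $\beta$, and a *right* part, which uses only the content and $\beta$. We require the following cells.

- If $d<N$, then for each bit $b$ there is a left cell $a_b$ with intended value $A_\alpha(yb)$.
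- If $d<N$, then for each bit $b$ and each $j\in\Sigma$ there is a right cell $r_{b,j}$ with intended value $B_\beta(yb,j)$.
- If $d=N$, there is a left cell $f$ with intended value $\varphi(y)$.

Such programs can be written in polynomial time. Take Boolean circuits for these functions, extend their gates to $\Sigma$ in any fixed simple way, and pack output bits into symbols with the gate $(x,x^*)\mapsto 2x+x^*\bmod q$.

Let $E$ be the total number of cells. Put $\lambda=2(E+1)^4$, and let $m$ be the least power of two with $m\ge4E\lambda qN^5$. The numbers $E$, $\lambda$ and $m$ are all $N^{O(1)}$.

**Faults.** A *fault* assigns values in $\Sigma$ to at most four cells, and may carry a condition on one seed bit. There are four kinds.

1. A *gate fault* gives a gate cell and its arguments values that disobey the gate.
2. A *seed fault* gives a seed cell a value $\xi$. Its condition is that the copied bit equals a specified $\eta\ne\xi$.
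3. A *link fault* sets $a_b=j$ and $r_{b,j}=u$ at an address $(d,v)$, where $u<M$. It also gives content cell $i$ of $(d+1,u)$ a value $\xi$. If $i\le d$, it gives content cell $i$ of $(d,v)$ a value other than $\xi$. If $i=d+1$, we require $\xi\ne b$.
4. A *final fault* sets $f=1$ at an address of layer $N$.

**Examples.** There is one input variable for each fault and each choice of a *pointer* $\tau(e)\in[m]$ for every cell $e$ of that fault. The number $n$ of variables is $N^{O(1)}$.

A positive example is specified by a left seed $\alpha$ and a map $J$ from all cells to $[m]$. A variable is 1 exactly when $\tau\subseteq J$ and the fault's condition on $\alpha$, if any, holds.

A negative example is specified by a right seed $\beta$ and an array $X(e,p)\in\Sigma$, indexed by cells $e$ and pointers $p$. A variable is 0 exactly when the entries $X(e,\tau(e))$ are the values in its fault and the fault's condition on $\beta$, if any, holds.

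The distribution $D_\varphi$ chooses the label by a fair coin, and then chooses $(\alpha,J)$ or $(\beta,X)$ uniformly. A circuit that samples $D_\varphi$ can be constructed in polynomial time. We refer to examples by these pairs, and fractions of examples are fractions of pairs.

## 3. The Reduction Is Correct

Lemma 1 shows that the instances are consistent, and Lemma 2 builds a small circuit when $\varphi$ is satisfiable. Lemma 3 collects two facts about families of pointer maps. Lemmas 4 to 6 approximate an arbitrary circuit, one gate at a time, when $\varphi$ is unsatisfiable. Theorem 1 gives the gap for monotone circuits, and Theorem 2 transfers it to networks.

Given a positive and a negative example, call $X(e,J(e))$ the *actual value* of cell $e$. A fault *occurs* if its cells have the stated actual values and its condition holds. In that case some variable is 1 on the positive example and 0 on the negative one.

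**Lemma 1:**

For every $\varphi$, the instances of the examples of $D_\varphi$ form a consistent set.

**Proof:**

Suppose that no fault occurs for some pair of examples. We show by induction on $|z|$ that the content cells at $h_{\alpha,\beta}(z)$ spell $z$. This is vacuous for the empty string.

Assume it holds for $z$, with $|z|<N$. No gate or seed fault occurs, so every cell at this address has its intended value for the content $z$. No link fault occurs, so the content cells at $h_{\alpha,\beta}(zb)$ spell $zb$, for both bits $b$.

It follows that the $2^N$ strings of length $N$ have distinct holes. This is impossible, since $2^N>M$. ∎

**Lemma 2:**

If $\varphi$ is satisfiable, a monotone circuit with $N^{O(1)}$ gates is correct on every example of $D_\varphi$.

**Proof:**

Say that a node *discriminates* $(U,V)$ if it is 1 on the set $U$ of positive examples and 0 on the set $V$ of negative examples. If $U$ is split into parts, the OR of nodes for the parts discriminates $(U,V)$. If $V$ is split, the AND does. This is the node combination of [7], and also the usual passage from protocols to circuits [19, 22]. Empty parts are served by constants, which can be eliminated at the end.

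A *question* splits one side according to a function with $N^{O(1)}$ values. That function need not be computed by the circuit. A bounded number of successive questions costs $N^{O(1)}$ gates, provided that every resulting pair of sets is discriminated by a variable or a node already built. To *read* a cell $e$ is to ask for $p=J(e)$ and then for $X(e,p)$.

Fix a satisfying assignment, and let $z_d$ be its prefix of length $d$. The *true value* of a cell in layer $d$ is its intended value for the content $z_d$. It depends on one seed only, so one question obtains it.

A *record* is a tuple $(d,j,v,e,p,\xi,\eta)$, where $e$ is a cell of $(d,v)$ and $\xi\ne\eta$. It defines two sets.

- $U$ consists of the $(\alpha,J)$ with $A_\alpha(z_d)=j$ and $J(e)=p$. If $e$ is a left cell, its true value must also be $\eta$.
- $V$ consists of the $(\beta,X)$ with $B_\beta(z_d,j)=v$ and $X(e,p)=\xi$. If $e$ is a right cell, its true value must also be $\eta$.

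For $d=0$, omit the conditions involving $j$ and take $v=0$. A record thus says that a cell at the address of $z_d$ is *wrong*, meaning that its actual and true values differ.

We build a node for each record, in order of layer and then of the position of $e$ in its program. There are three cases.

*Case 1: $e$ is a seed cell.* The record specifies a seed fault and its pointer. The corresponding variable discriminates $(U,V)$.

*Case 2: $e$ is a gate cell.* Read its arguments and ask for their true values. If an argument is wrong, the resulting sets are contained in those of an earlier record. Otherwise a gate fault occurs, and its variable has been determined.

*Case 3: $e$ is content cell $i$.* Then $d\ge1$. Write $z_d=z_{d-1}b$. At most two questions determine the address of $z_{d-1}$. At that address, read $a_b$ and $r_{b,j}$, and also content cell $i$ if $i<d$. Their true values are $j$, $v$ and $\eta$, respectively. If one is wrong, the resulting sets are contained in those of a record of layer $d-1$. Otherwise a link fault occurs, and its variable has been determined.

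To build the top node, start from all examples. Determine the address of $z_N$ and read its cell $f$, whose true value is 1. If its actual value is 1, a final fault occurs. If not, we have reached a record.

There are $N^{O(1)}$ records, and each costs $N^{O(1)}$ gates. ∎

We turn to the lower bound. A *term* is a partial map $\tau$ from cells to $[m]$, and $|\tau|$ is the size of its domain. Let $I$ be a set of cells. A nonempty family $W\subseteq[m]^I$ is *spread* if every term $\rho$ with domain inside $I$ is extended by at most a fraction $(\lambda/m)^{|\rho|}$ of $W$. In particular, every family of density at least $1/\lambda$ is spread.

**Lemma 3:**

(a) If $W\subseteq[m]^I$ has density at least $\lambda^{-w}$, there is a term $\tau$ with $|\tau|\le w$ for which $\{\omega\in[m]^{I\setminus\operatorname{dom}\tau}:\tau\cup\omega\in W\}$ is spread.

(b) Let $W\subseteq[m]^I$ be spread, and let $\pi\in\Sigma^I$. With probability at least $1-\exp(-N^5)$ over $X$, some $\omega\in W$ has $X(e,\omega(e))=\pi(e)$ for all $e\in I$.

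**Proof:**

(a) Take a largest term $\tau$ that is extended by at least a fraction $(\lambda/m)^{|\tau|}$ of $W$. The empty term qualifies, so one exists. The fraction is at most $\lambda^wm^{-|\tau|}$, so $|\tau|\le w$. A violation of spread would give a larger qualifying term.

(b) We may assume that $I$ is nonempty. We use Janson's inequality [12, Theorem 2.14], in the following form. Select elements of a finite set independently, and consider a family of nonempty subsets. Let $\mu$ be the expected number of members that are entirely selected. Let $\Delta$ be the expected number of ordered intersecting pairs of such members, including equal pairs. Then no member is entirely selected with probability at most $\exp(-\mu^2/(2\Delta))$.

Select $(e,p)$ when $X(e,p)=\pi(e)$, which has probability $1/q$. Regard each $\omega\in W$ as its graph. Grouping pairs by the set $I_0$ of cells on which they agree gives

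$$\frac{\Delta}{\mu^2}\le\sum_{\emptyset\ne I_0\subseteq I}\Bigl(\frac{\lambda q}{m}\Bigr)^{|I_0|}\le\Bigl(1+\frac{\lambda q}{m}\Bigr)^E-1\le\frac{2E\lambda q}{m}\le\frac1{2N^5}.$$

The claim follows. ∎

A *script* $\sigma$ for a set $F$ of cells assigns a content in $\{0,1\}^d$ to each address $(d,v)$ that owns a cell of $F$. A script for a term is a script for its domain. A *guard* $\kappa$ is a set of nonempty strings of length at most $N$.

A negative example $(\beta,X)$ *matches* $(\alpha,\tau,\sigma,\kappa)$ if the following conditions hold.

- **(M1)** For each $e\in\operatorname{dom}\tau$, the entry $X(e,\tau(e))$ is the intended value of $e$ under $\sigma$, $\alpha$ and $\beta$.
- **(M2)** The map $h_{\alpha,\beta}$ is injective on $\kappa$. If $z\in\kappa$ and $\sigma$ is defined at $h_{\alpha,\beta}(z)$, then the content it assigns there is $z$.

Matching is preserved when we shrink the term, restrict the script accordingly, and shrink the guard.

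Fix a monotone real circuit. An *approximator* for a variable or gate $g$ has two parts. The first is a partial real function $L_g(\alpha,\tau)$, defined only when $|\tau|\le w$. The second is a guard $\kappa_g(\alpha,\tau,\sigma)$ of size at most $t$, for each $(\alpha,\tau)$ in the domain and each script $\sigma$ for $\tau$.

- The approximator is *complete* for $(\alpha,J)$ if some $\tau\subseteq J$ has $L_g(\alpha,\tau)\ge g(\alpha,J)$.
- It is *sound* for $(\beta,X)$ if $L_g(\alpha,\tau)\le g(\beta,X)$ whenever $(\beta,X)$ matches $(\alpha,\tau,\sigma,\kappa_g(\alpha,\tau,\sigma))$.

**Lemma 4:**

If $\varphi$ is unsatisfiable, every input variable has an approximator that is complete for all positive examples and sound for all negative examples.

**Proof:**

Let $\tau$ be the pointers of the variable $g$. Put $L_g(\alpha,\emptyset)=0$, with the empty guard. Put $L_g(\alpha,\tau)=1$ whenever the fault's condition on $\alpha$, if any, holds. If the fault is a link fault from $(d,v)$ with bit $b$, the guard for $\tau$ consists of the single string $\sigma(d,v)b$. For other faults it is empty. Completeness is immediate.

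Soundness can fail only if $g$ is 0 on an example that matches a tuple with term $\tau$. By (M1), the values in the fault are then the intended values under the script. The fault's seed condition holds as well.

This is impossible for a gate fault or a seed fault. It is impossible for a final fault because $\varphi$ is unsatisfiable.

For a link fault, let $y=\sigma(d,v)$. The values of $a_b$ and $r_{b,j}$ give $h_{\alpha,\beta}(yb)=(d+1,u)$. The script is defined at that address, so (M2) gives $\sigma(d+1,u)=yb$. This contradicts the content values in the fault. ∎

Now let $g=\psi(g_1,\dots,g_4)$ be a gate whose arguments have approximators, adding ignored arguments if necessary. We construct its approximator in three steps.

*Combination.* Let $P(\alpha,\rho)$ be the maximum of

$$\psi\bigl(L_{g_1}(\alpha,\tau_1),\dots,L_{g_4}(\alpha,\tau_4)\bigr)$$

over all ways of writing the term $\rho$ as $\tau_1\cup\dots\cup\tau_4$ with these four values defined. Leave it undefined if there is no such way. Thus $P(\alpha,\rho)$ is defined only when $|\rho|\le4w$.

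Fix a maximizing decomposition. For a script $\sigma$ for $\rho$, let $\hat\kappa(\alpha,\rho,\sigma)$ be the union of the four guards for the restricted scripts. Its size is at most $4t$. Suppose that the four approximators are sound for $(\beta,X)$. Since $\psi$ is nondecreasing,

$$(\beta,X)\text{ matches }(\alpha,\rho,\sigma,\hat\kappa(\alpha,\rho,\sigma))\quad\Longrightarrow\quad P(\alpha,\rho)\le g(\beta,X).\tag{1}$$

*Shrinking terms.* Let $|\tau|\le w$. Consider sets $F\supseteq\operatorname{dom}\tau$ and spread families $W\subseteq[m]^{F\setminus\operatorname{dom}\tau}$ such that $P(\alpha,\tau\cup\omega)$ is defined for every $\omega\in W$. If there are any, put

$$Q(\alpha,\tau)=\max_{F,W}\ \min_{\omega\in W}P(\alpha,\tau\cup\omega),$$

and fix maximizers $F(\alpha,\tau)$ and $W(\alpha,\tau)$.

*Shrinking guards.* Fix $\tau$ and a script $\sigma$ for it, and consider the seeds for which $Q(\cdot,\tau)$ is defined. The *type* of such a seed $\alpha$ consists of $F(\alpha,\tau)$ and the intended values of the left cells of $\operatorname{dom}\tau$ under $\sigma$ and $\alpha$.

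Given a guard $\kappa$, a seed $\gamma$ is a *peer* of $\alpha$ if it has the same type, $A_\gamma=A_\alpha$ on $\kappa$, and $Q(\gamma,\tau)\ge Q(\alpha,\tau)$. A seed $\gamma$ *avoids* a set $R$ of pairs $(z,j)$ if $A_\gamma(z)\ne j$ for all of them.

The guard $\kappa$ is *adequate* for $\alpha$ if $|\kappa|\le t$ and every set of fewer than $q/2$ pairs $(z,j)$, all with $z\notin\kappa$, is avoided by some peer of $\alpha$.

Call $\alpha$ *bad* if it has no adequate guard for some $\tau$ and $\sigma$ with $Q(\alpha,\tau)$ defined. For bad seeds, leave $L_g$ undefined. For all other seeds, put $L_g=Q$ and let $\kappa_g(\alpha,\tau,\sigma)$ be an adequate guard.

**Lemma 5:**

Outside a fraction $2^{1-2N}$ of the positive examples, completeness at $g_1,\dots,g_4$ implies completeness at $g$.

**Proof:**

Completeness at the arguments gives a term $\rho\subseteq J$ with $P(\alpha,\rho)\ge g(\alpha,J)$. Call $\rho$ *lost* for $\alpha$ if $P(\alpha,\rho)$ is defined but no $\tau\subseteq\rho$ has $Q(\alpha,\tau)\ge P(\alpha,\rho)$. Completeness at $g$ can fail only if $J$ extends a lost term or $\alpha$ is bad.

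Fix $\alpha$ and a set $F$ of cells. Suppose that the lost terms with domain $F$ have density at least $\lambda^{-w}$. Lemma 3(a) gives a term $\tau$ with $|\tau|\le w$ and a spread family of lost extensions of $\tau$. The extension with the least value of $P$ has value at most $Q(\alpha,\tau)$, so it is not lost. This contradiction shows that the density is below $\lambda^{-w}$. Summing over $F$, the probability that $J$ extends a lost term is at most

$$(E+1)^{4w}\lambda^{-w}=2^{-2N}.$$

Next fix $\tau$, $\sigma$ and a type. Let $S$ be the set of seeds of this type that have no adequate guard, and suppose that $S$ has density greater than $2^{-t}$.

Consider maps $a:\kappa\to\Sigma$, with $|\kappa|\le t$, such that at least a fraction $(2/q)^{|\kappa|}$ of the seeds in $S$ satisfy $A_\alpha=a$ on $\kappa$. The empty map qualifies. By $t$-wise independence, that fraction is less than $2^tq^{-|\kappa|}$. Hence every qualifying map has $|\kappa|<t$.

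Choose a qualifying map with $\kappa$ as large as possible, and let $S_0$ be the set of seeds in $S$ that agree with it. By maximality, for each $z\notin\kappa$ and each $j$, less than a fraction $2/q$ of $S_0$ has $A_\alpha(z)=j$. Therefore any set of fewer than $q/2$ such pairs is avoided by a member of $S_0$.

Take $\alpha\in S_0$ with $Q(\alpha,\tau)$ least. Every member of $S_0$ is a peer of $\alpha$, so $\kappa$ is adequate for $\alpha$. This contradicts $\alpha\in S$.

Thus $S$ has density at most $2^{-t}$. The number of choices of term, script and type is at most

$$(Em+1)^w\cdot2^{Nw}\cdot(E+1)^{4w}q^w=2^{O(N^2)}.$$

Since $t=N^3$, the bad seeds have density at most $2^{-2N}$. ∎

**Lemma 6:**

Outside a fraction $2^{-2N}$ of the negative examples, soundness at $g_1,\dots,g_4$ implies soundness at $g$.

**Proof:**

We first discard a few arrays, then a few right seeds, and then verify soundness for the remaining examples.

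Call $X$ *rich* if the conclusion of Lemma 3(b) holds for every family $W(\alpha,\tau)$ and every $\pi$. There are $2^{2N^4}$ left seeds and $2^{O(N\log N)}$ choices of $\tau$ and $\pi$. So $X$ is rich except with probability $2^{O(N^4)}\exp(-N^5)$. Fix a rich $X$.

A *setting* consists of:

- a pair $(\alpha,\tau)$ in the domain of $L_g$;
- a script $\hat\sigma$ for $F=F(\alpha,\tau)$;
- values $\pi$ for the right cells of $F\setminus\operatorname{dom}\tau$;
- a set $H$ of at most $t+4w$ holes.

There are $2^{O(N^4)}$ settings. Fix one. Let $\sigma$ be the restriction of $\hat\sigma$ to a script for $\tau$, and put $\kappa=\kappa_g(\alpha,\tau,\sigma)$.

Every peer $\gamma$ of $\alpha$ has $F(\gamma,\tau)=F$. By richness, we can choose $\omega\in W(\gamma,\tau)$ whose entries in $X$ equal $\pi$ on right cells, and equal the intended values under $\hat\sigma$ and $\gamma$ on left cells. Put

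$$\rho_\gamma=\tau\cup\omega,\qquad G_\gamma=\hat\kappa(\gamma,\rho_\gamma,\hat\sigma)\setminus\kappa.$$

For a fixed setting, none of these choices depends on $\beta$. Say that $\gamma$ *succeeds* for $\beta$ if the holes $B_\beta(z,A_\gamma(z))$, for $z\in G_\gamma$, are distinct and lie outside $H$.

We claim that some peer succeeds, except with probability $2^{-N^5}$ over $\beta$. Start with $R=\emptyset$ and make $N^5$ trials. In each trial, choose a peer $\gamma$ that avoids $R$. Reveal $B_\beta$ on the pairs $(z,A_\gamma(z))$ with $z\in G_\gamma$, and add these pairs to $R$.

Every pair in $R$ has $z\notin\kappa$, and $|R|\le4tN^5<q/2$ throughout. Adequacy therefore supplies a peer for every trial. Since that peer avoids $R$, the pairs revealed in its trial are new.

Fewer than $q$ values are revealed in all, and each position is determined by the earlier answers. By $q$-wise independence, each value is uniform conditional on the earlier ones. So each trial fails with conditional probability at most

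$$\frac{4t\,(4t+|H|)}{M}\le\frac12.$$

This proves the claim.

Discard every $\beta$ for which some setting has no successful peer. Together with the arrays that are not rich, we have discarded a fraction at most $2^{O(N^4)-N^5}\le2^{-2N}$ of the negative examples.

Let $(\beta,X)$ be a remaining example for which the four approximators are sound. Suppose that it matches $(\alpha,\tau,\sigma,\kappa)$, where $\kappa=\kappa_g(\alpha,\tau,\sigma)$.

Extend $\sigma$ to a script $\hat\sigma$ for $F=F(\alpha,\tau)$ as follows. If a new address equals $h_{\alpha,\beta}(z)$ for some $z\in\kappa$, give it the content $z$. This $z$ is unique by (M2). Give every other new address the all-zero content.

Let $\pi$ be the intended values of the right cells of $F\setminus\operatorname{dom}\tau$ under $\hat\sigma$ and $\beta$. Let $H$ consist of the holes of the addresses at which $\hat\sigma$ is defined, together with the holes of $h_{\alpha,\beta}(z)$ for $z\in\kappa$. These data form a setting, so some peer $\gamma$ succeeds.

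We check that $(\beta,X)$ matches $(\gamma,\rho_\gamma,\hat\sigma,\hat\kappa(\gamma,\rho_\gamma,\hat\sigma))$.

For (M1), the left cells of $\operatorname{dom}\tau$ keep their intended values because $\gamma$ has the type of $\alpha$. The right cells of $\operatorname{dom}\tau$ do not depend on the left seed. The other cells of $F$ are correct by the choice of $\rho_\gamma$.

For (M2), the maps $h_{\gamma,\beta}$ and $h_{\alpha,\beta}$ agree on $\kappa$. They are injective there, and compatible with $\hat\sigma$ by the original match and the construction of $\hat\sigma$. The remaining strings of the guard form $G_\gamma$. Their holes are distinct and outside $H$, so they meet neither the addresses of $\kappa$ nor those of $\hat\sigma$.

Now (1) gives

$$g(\beta,X)\ge P(\gamma,\rho_\gamma)\ge Q(\gamma,\tau)\ge Q(\alpha,\tau)=L_g(\alpha,\tau),$$

as required. ∎

**Theorem 1:**

There is an absolute constant $c\ge1$ such that $D_\varphi$ has at most $N^c$ variables and the following hold.

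(a) If $\varphi$ is satisfiable, a monotone circuit with at most $N^c$ gates is correct on every example of $D_\varphi$.

(b) If $\varphi$ is unsatisfiable, every monotone real circuit with at most $2^N$ gates is correct with probability at most $1/2+1/(2N)$ under $D_\varphi$.

In particular, given a sampling circuit, it is NP-hard to distinguish these two cases.

**Proof:**

Part (a) is Lemma 2. For (b), construct approximators throughout the circuit, and let $g$ be its output. By Lemmas 4 to 6, the approximator of $g$ is complete outside a fraction $2^{1-N}$ of the positive examples. It is sound outside a fraction $2^{-N}$ of the negative examples.

If the circuit accepts less than a fraction $1/N$ of the positive examples, we are done. Otherwise there is a seed $\alpha$ for which the following set $T$ has density at least $1/(2N)$. The set $T$ consists of the maps $J$ such that $(\alpha,J)$ is accepted and the approximator is complete for it.

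For each $J\in T$, choose $\tau_J\subseteq J$ with $L_g(\alpha,\tau_J)\ge1$. Let $\sigma_J$ be its all-zero script, and put $\kappa_J=\kappa_g(\alpha,\tau_J,\sigma_J)$. Let $T_\beta$ be the set of $J\in T$ for which the holes of $h_{\alpha,\beta}(z)$, for $z\in\kappa_J$, are distinct and differ from the holes of all addresses of $\sigma_J$.

A fixed $J\in T$ lies outside $T_\beta$ with probability at most $t(t+w)/M\le2/N^2$. By Markov's inequality, $T_\beta$ contains at least half of $T$, except with probability $4/N^2$. When it does, its density is at least $1/(4N)\ge1/\lambda$, so it is spread.

For such a $\beta$, apply Lemma 3(b) to $T_\beta$. Take for $\pi$ the intended values of all cells under $\alpha$, $\beta$ and all-zero contents. Except with probability $\exp(-N^5)$ over $X$, some $J\in T_\beta$ has $X(e,J(e))=\pi(e)$ for every cell $e$.

Then $(\beta,X)$ matches $(\alpha,\tau_J,\sigma_J,\kappa_J)$. If the approximator is sound for this example, the circuit accepts it. So the fraction of negative examples rejected is at most

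$$4/N^2+\exp(-N^5)+2^{-N}<1/N.$$

This proves (b). ∎

**Theorem 2:**

If $\varphi$ is satisfiable, an AND/OR network with at most $N^c$ nodes fulfills the instance of every example of $D_\varphi$. If $\varphi$ is unsatisfiable, every network with at most $2^{N-2}$ nodes fulfills the instance of a random example with probability at most $1/2+1/(2N)$.

**Proof:**

For the first statement, take the circuit of Theorem 1(a). By induction, a node that is 1 on a positive example carries $\{1\}$ on its instance. Likewise, a node that is 0 on a negative example carries $\{0\}$ on its instance.

For the second statement, take a network with $k\le2^{N-2}$ nodes. For $u\in\{0,1\}^n$, evaluate it on the intervals $[u_i,1]$. Represent the interval at each node by its lower endpoint and the negative of its upper endpoint. At variable $i$, these numbers are $u_i$ and the constant $-1$.

Shrinking the argument intervals of a node can only shrink its own interval. Each of its two numbers is therefore an order-preserving function of the four numbers of its arguments. Only finitely many argument tuples occur. Extend the function to $\mathbb R^4$ by taking, at each point, the largest value at an occurring tuple coordinatewise at most that point. If there is no such tuple, take the least occurring value. The extension is nondecreasing.

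Add a gate that outputs 1 if the lower endpoint at the top exceeds $1/2$, and 0 otherwise. This gives a monotone real circuit with at most $2k+1\le2^N$ gates.

The circuit accepts every positive example whose instance is fulfilled. Suppose that the instance of a negative example $u$ is fulfilled. The point $u$ lies in the box $\prod_i[0,u_i]$ of that instance, so the network's value at $u$ is below $1/2$. But $u$ also lies in $\prod_i[u_i,1]$. Hence the lower endpoint computed by the circuit is below $1/2$, and the circuit rejects $u$. Theorem 1(b) now applies. ∎

Theorems 3 and 4 give the consequences for generalization and for parsimony. Put $\delta=1/(2c)$.

A *weak learner for monotone circuits* is given $s$ and independent examples on at most $s$ variables. The examples come from an arbitrary distribution on which some monotone circuit of at most $s$ gates is always correct. With probability at least $2/3$, the learner must output a monotone circuit, of any size, with accuracy at least $1/2+s^{-\delta}$. We require this for all sufficiently large $s$.

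A *weak learner for AA1 networks* is defined in the same way, using instances that an AND/OR network of at most $s$ nodes fulfills. Accuracy is the probability of fulfilling a fresh instance. The learner may output any network, listed node by node, in a format for which fulfillment can be decided in polynomial time.

**Theorem 3:**

Unless NP = RP, neither kind of weak learner runs in time polynomial in $s$. Under rETH, neither kind runs in time $2^{s^\delta}$.

**Proof:**

Given $\varphi$, put $s=N^c$, so that $s^\delta=\sqrt N$. Run the learner on $D_\varphi$, or on its instances, and stop it at its time bound. Reject if it returns no hypothesis of the required form. Otherwise test the hypothesis on $N^2$ fresh samples, and accept if its observed accuracy exceeds $1/2+1/(2\sqrt N)$.

If $\varphi$ is satisfiable, the learner's promise holds. With probability at least $2/3$, its hypothesis has accuracy at least $1/2+1/\sqrt N$.

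If $\varphi$ is unsatisfiable, the hypothesis has at most $2^{\sqrt N}$ nodes. By Theorem 1 or 2, its accuracy is at most $1/2+1/(2N)$.

By Hoeffding's inequality, the test separates these two accuracies with error $2^{-\Omega(N)}$. A polynomial-time learner therefore puts NP in BPP, which gives NP = RP by the self-reducibility of 3SAT. A learner running in time $2^{s^\delta}$ decides 3SAT in randomized time $2^{O(\sqrt N)}$, contrary to rETH. ∎

**Theorem 4:**

Assume rETH. There is a constant $C$ for which no randomized polynomial-time algorithm performs the following task with probability at least $2/3$. The input is a list of $K$ instances, on at most $(\log K)^C$ variables, that some AND/OR network of at most $(\log K)^C$ nodes fulfills. The output must be an AND/OR network of at most $K/(C\log K)$ nodes that fulfills them.

**Proof:**

Take $C=\max(2c,8)$ and $K=2^{\lceil\sqrt N\rceil}$. Draw $K$ instances from $D_\varphi$ and run the algorithm for its allotted time. Accept if it returns a network of the permitted size that fulfills them all.

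If $\varphi$ is satisfiable, the promise holds because $N^c\le(\log K)^C$. We then accept with probability at least $2/3$.

Suppose that $\varphi$ is unsatisfiable. We use the counting argument of [4]. A node is described by two arguments and one of eight functions. For large $K$, there are therefore at most $2^{4K/C}\le2^{K/2}$ networks of the permitted size. By Theorem 2, each fulfills the whole sample with probability at most $0.6^K$. So we accept with probability at most $(0.6\sqrt2)^K=o(1)$.

This decides 3SAT in randomized time $2^{O(\sqrt N)}$, contrary to rETH. ∎

## 4. Discussion

### Inconsistency

By Lemma 1, the hard instance sets contain no contradictory rules. AA1 converges on every sample from them [7], and its policy of preferring newer rules is never needed. The difficulty arises without noise or exceptions.

### Complexity

Exhaustive search finds a consistent circuit of $s$ gates in time $2^{O(s\log s)}$, and by [4] such a circuit generalizes from a polynomial sample. Under rETH, the time needed to learn monotone circuits by monotone circuits is therefore $2^{s^{\Theta(1)}}$.

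Theorem 4 is close to best possible as well. On a consistent set, the OR of the positive conjunctions fulfills every instance. In the setting of the theorem, this network has at most $K(\log K)^C$ nodes. So the worst-case size achievable in polynomial time is determined up to polylogarithmic factors.

### Generalization

Under their stated assumptions, Theorems 3 and 4 apply to every efficient rule for selecting, adding, combining or deleting nodes. Theorem 3 also permits weighted sums, products and continuous activation functions, after decomposition into two-input nodes.

Two restrictions matter. First, the hypothesis must be monotone, or must handle unspecified inputs by propagating ? or intervals. Nothing is proved about unrestricted circuits evaluated on complete inputs, which is the setting of the barriers in [2]. Second, the distributions are constructed to be hard. The theorems exclude a general guarantee, and are compatible with the favorable experiments in [7].

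### Extensions

The constant $\delta$ is small, and we have not optimized it. The circuit of Lemma 2 is deep and reuses its nodes heavily. The argument does not give the same gap for targets that are formulas or have logarithmic depth.

## 5. Summary

Given a sampler, it is NP-hard to distinguish examples that a polynomial-size monotone circuit classifies perfectly from examples on which monotone real circuits of size $2^{s^{\Omega(1)}}$ barely beat chance. The same gap holds for rules, and for networks that evaluate them by propagating unknown values. Under rETH, distribution-free learning with these hypotheses takes exponential time. Under the same assumption, no polynomial-time builder of AA1 networks can always improve on rote storage by more than a polylogarithmic factor.
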